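# Singularly Perturbed Coverage Control on Families of Centroidal Voronoi Configurations: Spin-Up and Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm TVD-SP$_\epsilon$ of Bao, Cortés and Martínez tracks a centroidal Voronoi tessellation (CVT) with error $O(\epsilon)$ when $I-\partial c/\partial p$ is invertible. For a radial density translating in the plane, this matrix is singular at every CVT of two or more agents. We determine what the algorithm does in that case, for a target of bounded acceleration and agents that start on a CVT that is nondegenerate up to rotation. The team behaves as a driven pendulum. Its worst-case error over all time has exact order $\epsilon$, $\epsilon^{2/3}$ or $\epsilon^{3/5}$, according to two explicit quantities. In the last case the agents reach speeds of order $\epsilon^{-1/5}$, even for one fixed target that comes to rest. At a nondegenerate local minimizer, this case holds for almost every choice of the agents' relative time constants. It also occurs for some densities with identical time constants. Finally, a sufficiently strong damping term, which needs no communication, restores bounded speeds and error $O(\epsilon)$ for all time. This holds in any dimension, for agents that start on a uniformly nondegenerate family of CVTs.

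## I. Introduction

Dynamic coverage control asks a team of robots to stay at a CVT of a density that changes in time. The velocities that achieve this solve a linear system with matrix $I-\partial c/\partial p$, where $c$ is the vector of Voronoi centroids. Bao, Cortés and Martínez [1] solve the system by a distributed gradient flow that runs $1/\epsilon$ times faster than the robots move. Assuming invertibility, they obtain an $O(\epsilon)$ approximation of the centralized law, uniformly in time.

All four densities simulated in [1] are moving isotropic Gaussians. Up to boundary effects, rotating a CVT of such a density about the target gives another CVT, so the matrix is singular. We ask what determines the orientation of the team, and whether faster communication still helps.

*Background.* Coverage control by Lloyd's algorithm was introduced in [2], and the centralized law for time-varying densities in [3]. Recent designs exploit a Gaussian-mixture model [4] or a diffeomorphism onto a nominal domain [5]. They are different controllers from the one studied here.

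Several ideas that we use are known in other settings. Fast dynamics with non-isolated equilibria are treated in [6], [7]. Strong friction produces constrained mechanics in the limit [8], and the combination $\dot e+\kappa e$ below is Baumgarte's constraint stabilization [9]. Redundant manipulators controlled at the acceleration level can develop large self-motions [10], for which damping is the usual remedy. Driving a pendulum by a chirp is autoresonance [11].

Reduction to a slow system describes bounded velocities. The effect that we find involves velocities that diverge as $\epsilon\to0$, and it is limited by a drag that is absent from the slow system. To our knowledge, the resulting rates are new.

*Statement of Contributions.* Theorem IV.2 replaces invertibility by nondegeneracy transverse to a family of CVTs, for agents that start on the family. It shows that the limit dynamics is mechanical, and that damping gives an $O(\epsilon)$ error for all time.

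Our main result, Theorem V.3, concerns the undamped algorithm for a planar radial density and a CVT that is nondegenerate up to rotation. It gives the exact order of the worst-case error in all cases, and the leading constant whenever that order is not $\epsilon$. Theorem V.4 attains these larger errors with a target trajectory that does not depend on $\epsilon$. For Gaussian profiles it also covers bounded domains of radius at least $C\sqrt{\log(1/\epsilon)}$. These results do not contradict [1]. They show that its invertibility hypothesis cannot be removed without changing the algorithm or the rate.

## II. Preliminaries

*Centroidal Voronoi Configurations.* Let $Q\subseteq\mathbb R^d$ be convex, and let $\phi(q,t)$ be a positive continuous density with finite second moment. For distinct positions $p=(p_1,\dots,p_n)$, let $V_i$ be the Voronoi cell of $p_i$, with mass $m_i$ and centroid $c_i$. Put
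$$e=p-c(p,t),\qquad M=I-\frac{\partial c}{\partial p},\qquad \mathsf m=\operatorname{diag}(m_1I_d,\dots,m_nI_d).$$
The coverage cost $H=\int_Q\min_i\|q-p_i\|^2\phi\,dq$ has gradient $2\mathsf m e$, see [2]. A CVT is a configuration with $e=0$, and $\|e\|$ is the tracking error.

*The Singularly Perturbed Algorithm.* Fix $\kappa>0$. For a velocity $u=\dot p$, define
$$r=Mu+\partial_te+\kappa e=\dot e+\kappa e. \tag{1}$$
The centralized law of [3] imposes $r=0$. We study
$$\dot p=u,\qquad \epsilon D(\dot u+\gamma u)=-M^\top r, \tag{2}$$
where $\gamma\ge0$ and $D=\operatorname{diag}(\tau_1I_d,\dots,\tau_nI_d)$ with $\tau_i>0$.

TVD-SP$_\epsilon$ is the case $D=I$, $\gamma=0$. The matrix $D$ gives agent $i$ its own time constant $\epsilon\tau_i$, and $\gamma$ is a damping rate. Neither changes the 2-hop information that the algorithm needs. We write $\|u\|_D^2=u\cdot Du$.

## III. Problem Statement

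Let $Q=\mathbb R^d$ and $\phi(q,t)=\phi_0(q-a(t))$. Write $\mathbf a=(a,\dots,a)$ and $x=p-\mathbf a$. Then $e=E(x)$ and $M=E'(x)$, where $E$ is the error map of the static density $\phi_0$.

If $\phi_0$ is radial, then $E$ commutes with simultaneous rotations of the agents. Differentiating gives
$$M(x)Jx=JE(x) \tag{3}$$
for every skew-symmetric $d\times d$ matrix $J$, applied to each agent. Hence $M$ is singular at every CVT when $n,d\ge2$, and the equation $r=0$ leaves the angular velocity undetermined.

Our aim is to find the limit of (2) when CVTs come in families, and the size of $\sup_t\|e(t)\|$ as $\epsilon\to0$.

## IV. Tracking a Family of Centroidal Voronoi Configurations

In this section the dimension, the domain and the density are arbitrary, subject to the following hypothesis.

**Assumption 1.** There are nonempty compact sets $Z_t$ of CVTs, continuous in $t\ge0$ for the Hausdorff distance, and constants $\rho,\sigma,L>0$ such that:

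1. On $\{(p,t):\operatorname{dist}(p,Z_t)<\rho\}$, the first derivatives of $e$ exist, are bounded by $L$, and are locally $L$-Lipschitz.
2. On the same set, $\|e(p,t)\|\ge\sigma\operatorname{dist}(p,Z_t)$.
3. For $p\in Z_t$, the nonzero singular values of $M$ are at least $\sigma$, and $\partial_te\in\operatorname{range}M$.

Thus $r=0$ must be solvable on $Z_t$, but not uniquely. In the setting of Section III, one can take $Z_t$ to be the translated rotation orbit of a CVT $\bar x$. The assumption then holds if $M$ is Lipschitz near $\bar x$, the kernel of $M(\bar x)$ is the tangent space of the orbit, and $\dot a,\ddot a$ are bounded.

We say that the agents *start on $Z$* if $p(0)\in Z_0$ and $r(0)=0$. The next result bounds the error in terms of the speed.

**Lemma IV.1.** *Under Assumption 1, there are $c_0,C_0>0$, depending only on $\rho,\sigma,L,\kappa,D$, with the following property. Let $W\ge\max\{1,\sqrt\gamma\}$ and $\epsilon W^3\le c_0$. As long as $\|u\|_D\le W$, a solution of (2) that starts on $Z$ continues to exist and satisfies*
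$$\|e\|+\|M^\top r\|\le C_0\epsilon W^2,\qquad \|r\|\le C_0\epsilon W^3,$$
$$\frac{d}{dt}\|u\|_D^2\le-2\gamma\|u\|_D^2+C_0W^2. \tag{4}$$

*Proof.* Let $r_0\le1$ be a small constant. We work on an initial interval on which $\|u\|_D\le W$, $\|r\|\le r_0$ and $\operatorname{dist}(p,Z_t)\le\rho/2$. Suprema are taken over this interval, and constants are independent of $\epsilon,\gamma,W,r_0$. Put $y=M^\top r$.

Let $\bar p$ be a point of $Z_t$ nearest to $p$, and put $\xi=p-\bar p$ and $\bar M=M(\bar p,t)$. Assumption 1 gives a bounded vector $v_0$ such that
$$\xi=O(\|e\|),\quad M=\bar M+O(\|e\|),\quad e=M\xi+O(\|e\|^2),\quad \partial_te=Mv_0+O(\|e\|).$$
Therefore $r$ is within $O(W\|e\|)$ of $\operatorname{range}\bar M$, and $y=\bar M^\top r+O(\|e\|\|r\|)$. The singular value bound yields
$$\|r\|\le C(\|y\|+W\|e\|). \tag{5}$$

Any $y'\in\operatorname{range}\bar M^\top$ equals $\bar M^\top s$ with $\|s\|\le\|y'\|/\sigma$. From $y'\cdot D^{-1}y'=s\cdot\bar MD^{-1}y'$ we get $\|\bar MD^{-1}y'\|\ge\|y'\|/C$. Taking $y'=\bar M^\top r$ gives
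$$\|MD^{-1}y\|\ge\|y\|/C-C\|e\|\|r\|.$$

By (1), $Mu=O(1)$, so $\gamma M^\top Mu=O(W^2)$. Differentiating $y$ therefore gives, almost everywhere,
$$\epsilon\dot y=-M^\top MD^{-1}y+O(\epsilon W^2).$$
Thus $N=y\cdot D^{-1}y$ satisfies $\epsilon\dot N\le-N/C+C(r_0\|e\|+\epsilon W^2)^2$. Since $y(0)=0$,
$$\sup\|y\|\le C(r_0\sup\|e\|+\epsilon W^2).$$

Next,
$$\tfrac12\tfrac{d}{dt}\|e\|^2=-\kappa\|e\|^2+e\cdot r=-\kappa\|e\|^2+\xi\cdot y+O(\|e\|^2\|r\|).$$
Since $e(0)=0$, this gives $\sup\|e\|\le C(\sup\|y\|+r_0\sup\|e\|)$.

For small $r_0$, the two estimates imply $\|e\|+\|y\|\le C\epsilon W^2$. Then (5) gives $\|r\|\le C\epsilon W^3$. If $c_0$ is small, the provisional bounds on $r$ and on the distance to $Z_t$ are never attained.

Finally, $Mu=r-Mv_0+O(\|e\|)$, so
$$-r\cdot Mu=-\|r\|^2+y\cdot v_0+O(\|e\|\|r\|)\le C(\|y\|+\|e\|^2)\le C\epsilon W^2.$$
Pairing (2) with $u$ proves (4). ∎

**Theorem IV.2.** *Let Assumption 1 hold, and let the agents start on $Z$ with initial data independent of $\epsilon$. As $\epsilon\to0$, the following hold.*

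*(i) For every $\gamma\ge0$ and $T<\infty$, we have $\|e\|=O(\epsilon)$ and $\|u\|=O(1)$ on $[0,T]$. The trajectories are precompact in $C^1[0,T]$, and every limit satisfies*
$$p(t)\in Z_t,\qquad D(\ddot p+\gamma\dot p)\perp\ker M\quad\text{a.e.} \tag{6}$$

*(ii) For every fixed $\gamma\ge C_0$, both bounds hold uniformly on $[0,\infty)$.*

*(iii) If $\phi=\phi_0(q-a(t))$ on $\mathbb R^d$ with $\dot a,\ddot a$ bounded, then (ii) holds for every fixed $\gamma>0$.*

*Proof.* (i) Apply the lemma on $[0,t]$ with $W(t)=\max\{1,\sqrt\gamma,\sup_{[0,t]}\|u\|_D\}$. By (4) and Gronwall's inequality, $W(t)^2\le W(0)^2\exp(C_0t)$ as long as $\epsilon W(t)^3\le c_0$. For small $\epsilon$ this covers $[0,T]$.

The lemma also bounds $\dot u$, which gives precompactness. Moreover, $D(\dot u+\gamma u)=-y/\epsilon$ is within $O(\epsilon)$ of a vector $\bar M^\top s$ with $s$ bounded. Along a convergent subsequence, its distance from the range of $M^\top$ at the limit trajectory therefore tends to zero uniformly. Taking the weak $L^2$ limit of $\dot u$ gives (6).

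(ii) Take $W=\max\{1,\sqrt\gamma,2\|u(0)\|_D\}$. By (4), $\|u\|_D$ cannot reach $W$.

(iii) Here $M\dot x=r-\kappa e$, so $-r\cdot M\dot x\le\kappa^2\|e\|^2/4$. As long as $\|u\|_D\le W$, we obtain
$$\tfrac12\tfrac d{dt}\|\dot x\|_D^2\le-\gamma\|\dot x\|_D^2+\|\ddot{\mathbf a}+\gamma\dot{\mathbf a}\|_D\|\dot x\|_D+C\epsilon W^4.$$
Choose a large constant $V$ and set $W=V+\sup\|\dot{\mathbf a}\|_D$. For small $\epsilon$, $\|\dot x\|_D$ cannot reach $V$. ∎

Equation (6) is d'Alembert's principle for particles of masses $\tau_i$ constrained to form a CVT. The control state thus gives the team an inertia that persists as $\epsilon\to0$.

## V. Sharp Rates for a Moving Radial Density

We now take $\gamma=0$ and $Q=\mathbb R^2$. Let $J$ be the rotation by $\pi/2$ and $R_\theta=\exp(\theta J)$. Both act on configurations agent by agent.

**Assumption 2.** The density is $\phi_0(q-a(t))$ with $\phi_0$ radial, and $n\ge2$. The configuration $\bar x$ is a CVT of $\phi_0$ near which $M$ exists and is Lipschitz. The matrix $M_0=M(\bar x)$ has kernel $\mathbb RJ\bar x$. Initially $x(0)=\bar x$ and $\dot x(0)=0$.

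The regularity is automatic for finite mixtures of centered isotropic Gaussians, by Lemma A.1. In the frame of the target, (2) becomes
$$\epsilon D(\ddot x+\ddot{\mathbf a}+f)=-M(x)^\top(\dot e+\kappa e),\qquad e=E(x), \tag{7}$$
with $f=0$. We retain $f$ to account later for the boundary of a bounded domain.

### A. Reduction to a Pendulum with Drag

Define the moment of inertia and the imbalance of the formation by
$$\mathcal I=\sum_i\tau_i\|\bar x_i\|^2,\qquad b=\sum_i\tau_i\bar x_i\in\mathbb R^2.$$
For $x=R_\theta\bar x$, equation (6) reads $\mathcal I\ddot\theta=-JR_\theta b\cdot\ddot a$. This is a pendulum whose pivot is the target.

Let $\mathcal R=\operatorname{range}M_0$. Since $D\bar x\perp J\bar x$, there is a unique $w\in\mathcal R$ with
$$M_0^\top w=D\bar x,$$
and $w\ne0$. With the masses evaluated at $\bar x$, put
$$\mu=\mathsf m\bar x/\|\mathsf m\bar x\|,\qquad w_0=|w\cdot\mu|.$$
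The rates will depend on whether $b$ and $w_0$ vanish.

**Lemma V.1.** *Under Assumption 2, $\mathcal R=(J\mu)^\perp$. If $\bar x$ is also a local minimizer of $H$, then $b\ne0$ and $w_0\ne0$ for all $(\tau_1,\dots,\tau_n)$ outside two proper linear subspaces.*

*Proof.* The matrix $2\mathsf mM_0$ is the Hessian of $H$, so it is symmetric. Hence $\ker M_0^\top=\mathsf m\ker M_0=\mathbb RJ\mu$.

It follows that $\mathsf m\bar x=M_0v$ for some $v$ independent of $\tau$. Then $w\cdot\mathsf m\bar x=D\bar x\cdot v$ is linear in $\tau$. At $D=\mathsf m^2$ it equals $v\cdot\mathsf mM_0v$. This is positive, because $\mathsf mM_0$ is positive semidefinite and $M_0v\ne0$. The map $\tau\mapsto b$ is also linear and nonzero. ∎

Let $K$ be the map $J$ followed by orthogonal projection onto $\mathcal R$, restricted to $\mathcal R$. It is skew-symmetric, vanishes on $\mu$, and equals $J$ on $\{\mu,J\mu\}^\perp$. Define
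$$g(\omega)=\omega^2(\kappa+\omega K)^{-1}w,\qquad h(\omega)=\omega\|g(\omega)\|^2.$$
With $w^\perp=w-(w\cdot\mu)\mu$, we have
$$g(\omega)=\frac{\omega^2}{\kappa}(w\cdot\mu)\mu+\frac{\omega^2(\kappa-\omega J)}{\kappa^2+\omega^2}w^\perp,\qquad \|g(\omega)\|^2=\frac{w_0^2\omega^4}{\kappa^2}+\frac{\|w^\perp\|^2\omega^4}{\kappa^2+\omega^2}. \tag{8}$$
In particular, $\|g\|$ increases with $|\omega|$.

For $\Omega\ge1$, put $G=\Omega(1+w_0\Omega)$. For $|\omega|\le\Omega$, formula (8) gives
$$\|g\|\le CG,\quad \|g'\|\le CG/\Omega,\quad |h'|\le CG^2,\quad\text{and}\quad \|g\|\ge G/C\ \text{ if }|\omega|\ge\Omega/3. \tag{9}$$

Near the orbit of $\bar x$, we use the tubular coordinates
$$x=R_\theta(\bar x+\xi),\qquad \xi\perp DJ\bar x,\qquad \theta(0)=0.$$
Let $\omega=\dot\theta$, and let $s=DJx\cdot\dot x/\mathcal I$ be the normalized angular momentum. The next estimate allows $\omega$ to grow as $\epsilon\to0$, and places no limit on the time horizon.

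**Lemma V.2.** *Let Assumption 2 hold and fix $A,B>0$. There is $\Omega_0$ with the following property. Suppose that*
$$\Omega\ge\Omega_0,\qquad\epsilon\Omega G^2\le B,\qquad\|\ddot a\|\le A,\qquad\|f\|\le\epsilon(1+\|\dot x\|).$$
*As long as $|\omega|\le\Omega$, the solution of (7) stays near the orbit and satisfies*
$$\|e\|=\epsilon\|g(\omega)\|+O(\epsilon G/\Omega), \tag{10}$$
$$s=\omega+O(\epsilon G^2),\qquad \dot x=\omega JR_\theta\bar x+O(\epsilon G^2), \tag{11}$$
$$\mathcal I\dot s=-JR_\theta b\cdot\ddot a-\epsilon h(\omega)+O(\epsilon G^2). \tag{12}$$
*The constants depend only on $A,B,\kappa,D,\phi_0,\bar x$.*

*Proof.* Define three vectors in $\mathcal R$:
$$\eta=M_0\xi,\qquad \chi=\eta-\epsilon g(\omega),\qquad \zeta=\dot\eta+(\kappa+\omega K)\chi.$$
They vanish initially. The map $\xi\mapsto\eta$ is a linear isomorphism, and
$$\zeta=\dot\eta+(\kappa+\omega K)\eta-\epsilon\omega^2w. \tag{13}$$

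We work on an initial interval on which $\|\chi\|\le\epsilon G$ and $\|\zeta\|\le\epsilon\Omega^2$. Since $G\ge\Omega$, on this interval
$$\xi=O(\epsilon G),\qquad\dot\xi=O(\epsilon\Omega G),\qquad \Omega\|\dot\xi\|+\Omega^2\|\xi\|=O(1). \tag{14}$$
For large $\Omega_0$, the solution therefore stays in the coordinate neighborhood. Also $f=O(\epsilon\Omega)$.

In the rotating frame, (7) is
$$\epsilon D\big[\ddot\xi+\dot\omega J(\bar x+\xi)+2\omega J\dot\xi-\omega^2(\bar x+\xi)+R_{-\theta}(\ddot{\mathbf a}+f)\big]=-M(\bar x+\xi)^\top\hat r,$$
where
$$\hat r=M(\bar x+\xi)\dot\xi+(\kappa+\omega J)E(\bar x+\xi)=\dot\eta+(\kappa+\omega J)\eta+O(\epsilon^2\Omega G^2).$$
We have $\hat r=O(\epsilon\Omega G)$ and $\epsilon^2\Omega G^2\le B\epsilon$. Since $M_0^\top$ annihilates $\mathcal R^\perp$, (13) gives
$$M(\bar x+\xi)^\top\hat r=M_0^\top\zeta+\epsilon\omega^2D\bar x+O(\epsilon).$$
The two terms $\epsilon\omega^2D\bar x$ cancel. By (14), what remains is
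$$\epsilon D\big[\ddot\xi+\dot\omega J(\bar x+\xi)\big]=-M_0^\top\zeta+O(\epsilon).$$

Pairing with $J\bar x$ eliminates both $\ddot\xi$ and $\zeta$, and gives $\dot\omega=O(1)$. Hence $\epsilon\ddot\xi=-D^{-1}M_0^\top\zeta+O(\epsilon)$. Differentiating (13) and using (14), we obtain
$$\epsilon\dot\zeta=-M_0D^{-1}M_0^\top\zeta+O(\epsilon).$$
The matrix $M_0D^{-1}M_0^\top$ is positive definite on $\mathcal R$, so $\zeta=O(\epsilon)$.

Next,
$$\dot\chi=-(\kappa+\omega K)\chi+\zeta-\epsilon g'(\omega)\dot\omega.$$
Since $K$ is skew-symmetric, (9) gives $\chi=O(\epsilon G/\Omega)$. For large $\Omega_0$, both provisional bounds are strictly improved, so they persist as long as $|\omega|\le\Omega$.

The definition of $\zeta$ now gives the sharper bound $\dot\xi=O(\epsilon G)$. Estimate (10) follows from $E(\bar x+\xi)=\eta+O(\|\xi\|^2)$. Estimate (11) follows from $\dot x=R_\theta(\dot\xi+\omega J(\bar x+\xi))$.

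Finally, pair (7) with $Jx$. By (3) and $Je\cdot e=0$, we obtain the exact identity
$$\mathcal I\dot s=-DJx\cdot(\ddot{\mathbf a}+f)-\epsilon^{-1}Je\cdot\dot e.$$
The first term is $-JR_\theta b\cdot\ddot a+O(\epsilon G)$. For the second,
$$Je\cdot\dot e=\omega\|e\|^2+O(\|\xi\|\|\dot\xi\|)=\epsilon^2h(\omega)+O(\epsilon^2G^2).$$
This proves (12). ∎

When $w_0\ne0$, spinning at rate $\omega$ stretches the formation by an amount of order $\epsilon\omega^2$, and the stretch causes a drag of order $\epsilon\omega^5$. A bounded torque can therefore sustain a spin of order $\epsilon^{-1/5}$.

### B. Worst-Case Error and Speed

Fix $A>0$ and take $f=0$. Define
$$\mathcal E(\epsilon)=\sup_a\sup_{t\ge0}\|p-c\|,\qquad \mathcal S(\epsilon)=\sup_a\sup_{t\ge0}\|\dot p-\dot{\mathbf a}\|,$$
where $a$ ranges over the $C^2$ trajectories with $\|\ddot a\|\le A$.

**Theorem V.3.** *Under Assumption 2, the following hold as $\epsilon\to0$.*

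*(i) If $b\ne0$ and $w_0\ne0$, then*
$$\mathcal E\sim\Big(\frac{A^2\|b\|^2w_0}{\kappa}\Big)^{1/5}\epsilon^{3/5},\qquad \mathcal S\sim\|\bar x\|\Big(\frac{A\|b\|\kappa^2}{w_0^2}\Big)^{1/5}\epsilon^{-1/5}.$$

*(ii) If $b\ne0$ and $w_0=0$, then*
$$\mathcal E\sim\big(A\|b\|\|w\|\big)^{1/3}\epsilon^{2/3},\qquad \mathcal S\sim\|\bar x\|\Big(\frac{A\|b\|}{\|w\|^2}\Big)^{1/3}\epsilon^{-1/3}.$$

*(iii) If $b=0$, then $\mathcal E=\Theta(\epsilon)$ and $\mathcal S=O(1)$.*

*Proof.* Suppose that $b\ne0$, and define $\Omega_\epsilon$ by
$$\epsilon h(\Omega_\epsilon)=A\|b\|.$$
Then $\Omega_\epsilon\to\infty$. Take $\Omega=2\Omega_\epsilon$. By (9), $\epsilon\Omega G^2$ is bounded by a constant $B$. Thus Lemma V.2 applies, and the errors in (11) and (12) tend to zero. Fix $\delta\in(0,1/4)$ and let $\epsilon$ be small.

For the upper bound, suppose that $|s|=(1+2\delta)\Omega_\epsilon$. Then $\omega$ has the sign of $s$, and $|\omega|\ge(1+\delta)\Omega_\epsilon$. Hence $\epsilon|h(\omega)|\ge(1+\delta)A\|b\|$, and (12) shows that $|s|$ is decreasing. Consequently $|\omega|\le(1+3\delta)\Omega_\epsilon<\Omega$ for all time and every admissible $a$.

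For the lower bound, solve (7) with
$$\ddot a=-A\,JR_\theta b/\|b\|.$$
The upper bound shows that this solution exists for all time, and integrating twice defines an admissible $a$. The torque in (12) now equals $A\|b\|$. Whenever $s\le(1-2\delta)\Omega_\epsilon$, we have $\epsilon h(\omega)\le(1-\delta)A\|b\|$, and so $\mathcal I\dot s\ge\delta A\|b\|/2$. Thus $\omega\ge(1-3\delta)\Omega_\epsilon$ from some time on.

Since $\delta$ is arbitrary, (8), (10) and (11) give
$$\mathcal E\sim\epsilon\|g(\Omega_\epsilon)\|,\qquad\mathcal S\sim\|\bar x\|\Omega_\epsilon.$$
As $\omega\to\infty$, we have $\|g(\omega)\|\sim w_0\omega^2/\kappa$ in case (i), and $\|g(\omega)\|\sim\|w\|\omega$ in case (ii). Solving for $\Omega_\epsilon$ gives the stated formulas.

Now let $b=0$. Apply Lemma V.2 with $B=1$ and a large constant $\Omega$. If $|s|=\Omega/2$, then $\omega$ has the sign of $s$ and $|\omega|\ge\Omega/3$. By (9), the drag in (12) is then at least $\epsilon\Omega G^2/C$ in magnitude, which exceeds the error term. Hence $|s|\le\Omega/2$ for all time, so $\mathcal E=O(\epsilon)$ and $\mathcal S=O(1)$.

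For the matching lower bound, take $\ddot a$ constant with norm $A$. Integrating (7) by parts gives
$$\epsilon D(\dot x(T)+T\ddot{\mathbf a})=-(M^\top e)(T)+\int_0^T(\dot M-\kappa M)^\top e\,dt.$$
Here $\dot x$ and $\dot M$ are bounded. Dividing by $T$ and letting $T\to\infty$ yields $\epsilon\le C\sup_t\|e\|$. ∎

The worst target in this proof depends on $\epsilon$. The next result achieves the same orders with a single target, whose position converges and whose velocity tends to zero.

**Theorem V.4.** *Let Assumption 2 hold with $b\ne0$. Put $\beta=A\|b\|/(2\mathcal I)$ and*
$$a(t)=-A\int_t^\infty\!\!\int_{t_1}^\infty R_{\pi/6+\beta t_2^2/2}\,\frac b{\|b\|}\,dt_2\,dt_1. \tag{15}$$
*Then $\|\ddot a\|=A$, while $\dot a=O(t^{-1})$ and $a=O(t^{-2})$ as $t\to\infty$. There is $c_1>0$ such that, for every sufficiently small $\epsilon$, at some time*
$$\|p-c\|\ge c_1\mathcal E(\epsilon)\qquad\text{and}\qquad\|\dot p\|\ge c_1\mathcal S(\epsilon).$$

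*If $\phi_0$ is a finite mixture of centered isotropic Gaussians, there is $C_1$ such that the same inequalities hold when the algorithm runs, from the same initial data, on any convex polygon containing the disk of radius $C_1\sqrt{\log(1/\epsilon)}$ about the origin.*

*Proof.* Integration by parts gives
$$\int_t^\infty\exp(i\beta t_2^2/2)\,dt_2=\frac{i}{\beta t}\exp(i\beta t^2/2)+O(t^{-3}).$$
A second integration proves the convergence of (15) and the decay rates.

Keep $\Omega_\epsilon$ and $B$ from the preceding proof. Take $\Omega=\lambda\Omega_\epsilon$, with $\lambda\in(0,1]$ to be fixed, and put $T=\Omega/(2\beta)$. Then $\Delta:=\epsilon\Omega G^2\le B\lambda^3$. For small $\epsilon$, Lemma V.2 applies with constants independent of $\lambda$. We allow any disturbance $f$ admitted by that lemma.

Define
$$\psi=\beta t^2/2-\theta,\qquad v=\beta t-s,\qquad \ell(t)=\epsilon h(\beta t)/\mathcal I,$$
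$$U(\psi)=\beta\int_0^\psi\big(2\sin(\pi/6+z)-1\big)\,dz.$$
Both $\psi$ and $v$ vanish initially, and $U(\psi)\ge\psi^2/C$ for $|\psi|\le1/2$. On $[0,T]$, the function $\ell$ increases from $0$ to at most $C\Delta$.

Work on an initial subinterval of $[0,T]$ on which $|\psi|\le1/2$ and $|v|\le1$. By (11), $|\omega-\beta t|\le2$ there, so $|\omega|$ does not reach $\Omega$. The torque in (12) is $A\|b\|\sin(\pi/6+\psi)$. Using (9), (11) and (12), we obtain
$$\dot\psi=v+O(\epsilon G^2),\qquad \dot v=-U'(\psi)+\ell(t)+O(\epsilon G^2).$$
Consequently,
$$\frac d{dt}\Big(\tfrac12v^2+U(\psi)-\ell\psi\Big)=-\dot\ell\,\psi+O(\epsilon G^2).$$
Integration gives $\tfrac12v^2+U(\psi)\le C\Delta$. Fix $\lambda$ so small that this forces $|\psi|<1/2$ and $|v|<1$. The estimates then hold on all of $[0,T]$.

At time $T$ we have $\omega\ge\Omega/3=\lambda\Omega_\epsilon/3$. Estimates (8)–(11), together with the boundedness of $\dot a$, give the two lower bounds.

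Finally, let $Q$ be a convex polygon containing the disk of radius $\varrho$. By Lemma A.1, near the orbit the dynamics on $Q$ has the form (7) with
$$\|f\|\le C\epsilon^{-1}\exp(-\varrho^2/C)\,(1+\|\dot x\|).$$
The centroids on $Q$ differ from the planar ones by at most $C\exp(-\varrho^2/C)$. For $\varrho=C_1\sqrt{\log(1/\epsilon)}$ with $C_1$ large, the disturbance is admissible and the centroids differ by $O(\epsilon^2)$. The argument above therefore applies. ∎

**Example V.5** *(Identical time constants)*: Case (i) occurs for the unmodified algorithm of [1]. Take $n=2$, and let $(c_\pm(z),0)$ be the centroids of the half-planes $q_1>z$ and $q_1<z$. They form a CVT when $z=\Phi(z):=(c_+(z)+c_-(z))/2$.

The centroids depend only on the bisector, so $\partial c/\partial p$ has rank at most two. Its eigenvalues are $1$ (rotation), $\Phi'(z)$, $0$ and $0$. If $\Phi'(z)<1$, the CVT is a local minimizer that is nondegenerate up to rotation.

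Since $m_1\bar x_1+m_2\bar x_2=0$, the displacement $\mathsf m\bar x$ leaves the bisector fixed. Thus $M_0\mu=\mu$, and
$$w_0=D\bar x\cdot\mu>0.$$

Now take $\phi_0=\alpha\,\mathcal N(0,I)+(1-\alpha)\,\mathcal N(0,\alpha^2I)$. As $\alpha\to0$, the function $\Phi$ converges in $C^1$ on compact subsets of $(0,\infty)$ to $\tfrac12\mathbb E[X\mid X>z]$, where $X$ is standard normal. This limit is positive at $0$ and has slope in $(0,\tfrac12)$. For small $\alpha$, $\Phi$ therefore has a fixed point $z>0$ with $\Phi'(z)<1$. With $D=I$ we obtain $b=(2z,0)\ne0$. •

**Example V.6** *(The Gaussian profile)*: Let $\phi_0=\exp(-\|q\|^2)$, as in [1]. For $n=2$, the optimal agents are at $(\pm\pi^{-1/2},0)$, and $\Phi'(0)=2/\pi$. Hence
$$\|b\|=\frac{|\tau_1-\tau_2|}{\sqrt\pi},\qquad w_0=\frac{\tau_1+\tau_2}{\sqrt{2\pi}}.$$
Any fixed mismatch between the two time constants changes the worst-case error from order $\epsilon$ to order $\epsilon^{3/5}$.

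For any $n\ge2$, placing an optimal one-dimensional quantizer on the first axis gives a CVT, though not necessarily a minimizer. By reflection symmetry, $M_0$ splits into an axial and a transverse block.

By (16) below, the axial block of $\partial c/\partial p$ is nonnegative. Translating all agents shows that its row sums are $1-2\operatorname{Var}_{V_i}(q_1)<1$. Hence $\mathsf mM_0$ is positive definite on axial displacements. The transverse block is tridiagonal with nonzero off-diagonal entries, so its kernel has dimension at most one.

Assumption 2 therefore holds. The proof of Lemma V.1, with $v$ axial, gives case (i) for almost every $\tau$. •

## VI. Conclusions

When CVTs form a nondegenerate family, TVD-SP$_\epsilon$ moves along the family as a mechanical system. For a planar radial density and an unbalanced formation, resonance makes the worst-case speed diverge as communication becomes faster, and the error decays as $\epsilon^{3/5}$ or, exceptionally, as $\epsilon^{2/3}$. For targets of bounded velocity and acceleration, any fixed damping $\gamma>0$ removes both effects.

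Our results assume that the agents start on the family of CVTs. They do not cover folds, where the rank of $M$ changes, and the sharp rates are proved only in the plane. We have not determined which case of Theorem V.3, if any, applies to the ten-agent configurations simulated in [1].

## Appendix

**Lemma A.1.** *Let $\phi_0$ be a finite mixture of centered isotropic planar Gaussians. On $\mathbb R^2$ or on a convex polygon, the first derivatives of $c$ in $(p,a)$ are locally Lipschitz at configurations of distinct interior points. Let $(p,a)$ range over a compact set on which the agents are distinct. If the polygon contains the disk of radius $\varrho$ about the origin, with $\varrho$ large, then $c$ and these derivatives differ from their values on $\mathbb R^2$ by at most $C\exp(-\varrho^2/C)$.*

*Proof.* Let $F(q)$ be $\phi_0(q-a)$ or a component of $q\,\phi_0(q-a)$. The standard formulas for differentiating over Voronoi cells [3], [12] are, for $j\ne i$,
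$$\nabla_{p_j}\!\int_{V_i}\!F=-\!\int_{V_i\cap V_j}\!\!F\,\frac{q-p_j}{\|p_i-p_j\|},\qquad \nabla_{p_i}\!\int_{V_i}\!F=\sum_{j\ne i}\int_{V_i\cap V_j}\!\!F\,\frac{q-p_i}{\|p_i-p_j\|}. \tag{16}$$
Gaussian decay extends them to unbounded cells. Derivatives in $a$ fall on the integrand. Removing points outside the disk changes each of these integrals by at most $C\exp(-\varrho^2/C)$. Since the masses are bounded below, the comparison follows.

For the Lipschitz property, parametrize the bisector of $p_i,p_j$ as
$$q=\tfrac12(p_i+p_j)+\tan\vartheta\,J(p_j-p_i),\qquad|\vartheta|<\pi/2.$$
Each other agent, and each side of the polygon, imposes an inequality $\alpha_k\sin\vartheta\le\beta_k\cos\vartheta$. The pair $(\alpha_k,\beta_k)$ is smooth in $p$, and is nonzero because the agents are distinct interior points. A perturbation of $p$ of size $\delta$ therefore changes the integration set by measure $O(\delta)$. In the variable $\vartheta$, the integrands and their derivatives in $(p,a)$ are bounded. Thus the edge integrals are locally Lipschitz. The same follows for the $a$-derivatives by applying (16) to $\partial_aF$. ∎
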